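# Persistent Sketching with Deletions: Nearly Tight Bounds on the Cost of a Version

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* reads a stream once and can later be asked about any window of its past. Suppose that insertions and deletions are committed in $K$ versions. Saving a linear sketch at every commit gives relative error $\varepsilon$ on all windows, at about $\varepsilon^{-2}$ words per version.

We determine the optimal cost per version, up to polylogarithmic factors, for the $\ell_p$ norm of a window with fixed rational $0<p\le2$. Relative error is required on windows whose gross change is at most $\alpha\ge2$ times their net change. For constant $\alpha$, a version costs $\varepsilon^{-2/(2p+1)}$ bits if $p\le3/2$ and $\varepsilon^{-1/2}$ bits if $p\ge3/2$. For $\alpha\le\varepsilon^{-2}$, the $\ell_1$ difference between two versions costs $(\alpha/\varepsilon)^{2/3}$ bits per version, and the self-join size costs $\min\{\alpha/\sqrt\varepsilon,(\alpha/\varepsilon)^{2/3}\}$. For every $p$, the cost reaches $\varepsilon^{-2}$ at $\alpha=\varepsilon^{-2}$.

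The lower bounds hold for arbitrary data structures. The upper bounds take one pass and use additional memory polynomial in $1/\varepsilon$ and the logarithm of the input size. They run in polynomial time for $p\le1$, and in general use exhaustive search for $p>1$.

## 1. INTRODUCTION

A system that keeps its history pays for every version. For exact data structures, Driscoll, Sarnak, Sleator, and Tarjan [6] showed that the price can be proportional to what changed, however large the structure is. Wei, Luo, Yi, Du, and Wen [21] brought persistence to streaming algorithms. Their sketches answer queries about any past window in sublinear space, with a fixed additive error $\Delta$ on top of the usual relative error.

A fixed additive error makes quiet windows invisible. To avoid it, a system can fix a time granularity and store one sketch per time slice. Each version then costs as much as a whole sketch, which is the kind of copying that persistence was meant to remove.

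We ask how many bits a version really needs when records can be deleted as well as inserted. We study the norms of the change between two versions. These include the number of records by which the versions differ and the window self-join size of [21]. The cost turns out to be polynomially smaller than a sketch unless almost all updates in a window cancel. Its exponent depends on the norm, with a phase transition at $p=3/2$. Ephemeral sketches show no such behavior, since their size is about $\varepsilon^{-2}$ for all $0<p\le2$.

### 1.1 Related Work

***Persistent sketches.*** The persistent AMS Sketch of [21] handles window join and self-join queries on $m$ updates in about $m/\Delta+\varepsilon^{-2}$ words. Further persistent summaries appear in [22], and sketches for prefixes and suffixes in [19]. Storyboard [8] stores frequency and quantile summaries per time slice. Like us, it uses more memory to build a summary than to store it. The parameter $\alpha$ comes from the bounded-deletion model of Jayaram and Woodruff [12], who study ephemeral sketches.

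***Compressing tables of answers.*** With unrestricted deletions, the versions are arbitrary points. Storing their Euclidean distances then takes about $\varepsilon^{-2}$ bits per point, up to logarithms [2, 11].

Without deletions much less is needed. El-Zein, Munro, and Nekrich [7] encode approximate distinct counts of all ranges in $O(1)$ bits per element for constant $\varepsilon$. Gorbachev [9] approximates nonnegative Monge matrices by ones with a sparse core, with a $1/\sqrt\varepsilon$ dependence. Window moments of an insertion-only stream satisfy a Monge inequality, so we do not claim the exponent $1/2$ as new for such streams. Deletions destroy this inequality. For $p<2$ with deletions, we know of no earlier bound per version below one full sketch.

### 1.2 Preliminaries

The stream has at most $m$ updates $(k,\pm1)$ with $k\in[n]$, grouped into $K$ consecutive *versions*. It is fixed in advance, and $K,m,n$ are known. Let $\mathbf f_t$ be the frequency vector after version $t$. For a window $(s,t]$, put $\mathbf f_{s,t}=\mathbf f_t-\mathbf f_s$, and let $\boldsymbol\tau_{s,t}$ count the updates to each element in the window, ignoring signs. Define the *net change* and the *churn* by
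$$F(s,t)=\|\mathbf f_{s,t}\|_p^p,\qquad W(s,t)=\|\boldsymbol\tau_{s,t}\|_p^p .$$
We also write $F(t,s)=F(s,t)$.

Throughout, $p\in(0,2]$ is a fixed rational, constants may depend on $p$, and $\varepsilon$ is below a small constant. The notation $\tilde O$ hides powers of $\log(Kmn/\varepsilon)$. The letter $P$ stands for a polynomial in $1/\varepsilon$ and $\log(Kmn)$.

We use three facts.

**Churn.** We have $F\le W$ and $W\in\{0\}\cup[1,m^2]$, and $W$ is monotone under inclusion. Adjacent windows satisfy $W(X\cup Y)\le2W(X)+2W(Y)$. With $q=\min\{p,1\}$, the function $W^{1/q}$ is superadditive. For $p<1$ this is the reverse Minkowski inequality.

**Snapshots.** There is a polynomial-time linear sketch of $\tilde O(\eta^{-2})$ bits that estimates $\|\cdot\|_p^p$ within a factor $1\pm\eta$, with inverse polynomial failure probability [3, 10, 14]. An *$\eta$-snapshot* at time $t$ consists of such sketches of $\mathbf f_t$ and $\boldsymbol\tau_{0,t}$. Subtracting two snapshots gives estimates $\tilde F(s,t)$ and $\tilde W(s,t)$. We condition on the event, of probability at least $0.99$, that all these estimates are accurate.

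**Hilbert embedding.** For $p<2$ there is a constant $c_p>0$ with
$$|x-x'|^p=c_p\int_0^\infty|e^{\mathrm i\omega x}-e^{\mathrm i\omega x'}|^2\,\frac{d\omega}{\omega^{1+p}}.\tag{1}$$
Hence, for $p\le2$, there are vectors $y_t$ in a real Hilbert space with $F(s,t)=\|y_s-y_t\|^2$ [18].

### 1.3 Problem Formulation

Fix $\alpha\ge2$ and put $A=\alpha^p$. A window is *$\alpha$-bounded* if $\|\boldsymbol\tau_{s,t}\|_p\le\alpha\|\mathbf f_{s,t}\|_p$, that is, if $W\le AF$. For every window we want an estimate with
$$|\hat F(s,t)-F(s,t)|\le\varepsilon\max\{F(s,t),\,W(s,t)/A\}.\tag{2}$$
This is a pure relative error on every $\alpha$-bounded window, however small. Nothing is assumed about the rest of the stream.

### 1.4 Our Results

For $\alpha>\varepsilon^{-2}$ let $\kappa=\varepsilon^{-2}$. For $\alpha\le\varepsilon^{-2}$ let
$$\kappa=\begin{cases}(A/\varepsilon)^{2/(2p+1)},& p\le3/2,\\ (A/\varepsilon)^{1/2},& p>3/2,\ A\le1/\varepsilon,\\ \varepsilon^{-1}(\varepsilon A)^{1/(2p-1)},& p>3/2,\ A>1/\varepsilon.\end{cases}$$
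In these three cases put $\rho=\kappa$, $\rho=1$ and $\rho=(\varepsilon\kappa)^2$, respectively. Substitution gives
$$1\le\rho\le\kappa\le\varepsilon^{-2},\qquad \varepsilon\kappa\le\sqrt\rho,\qquad A=\varepsilon\kappa^2\rho^{\,p-3/2}.\tag{3}$$

THEOREM 1.1. *(i) There is a one-pass persistent sketch that, with probability at least $0.99$, uses $\tilde O(K\kappa)+P$ bits and satisfies (2) on all windows simultaneously.*

*(ii) Let $K\ge\varepsilon^{-2}$, $n\ge\varepsilon^{-3}$ and $m\ge K\varepsilon^{-3}$. Any data structure that answers each $\alpha$-bounded window within a factor $1\pm\varepsilon$, with probability at least $2/3$ per query, needs $\Omega(K\kappa)$ bits. This holds even if no frequency is ever negative.*

| Query | Bits per version, up to polylogarithmic factors |
|---|---|
| $\ell_p$ norm, constant $\alpha$ | $\varepsilon^{-\max\{1/2,\ 2/(2p+1)\}}$ |
| $\ell_1$ difference | $\min\{(\alpha/\varepsilon)^{2/3},\ \varepsilon^{-2}\}$ |
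| self-join size, and join size of two streams at one site | $\min\{\alpha/\sqrt\varepsilon,\ (\alpha/\varepsilon)^{2/3},\ \varepsilon^{-2}\}$ |

**Table 1: The optimal cost of a version.**

***Landmark-based persistent sketch.*** For $p\le1$ we give an explicit construction. Each operation takes expected time $P$.

***Width-based persistent sketch.*** For $p>1$ we bound the number of distinguishable histories by a Gaussian width, and turn this bound into a code. Encoding and decoding use space $P$ but may take time exponential in $P$. For self-joins with $\alpha^2\le1/\varepsilon$, time $P$ suffices.

***Unbatched streams.*** In the time model of [21], every update is a version. We show that $\ell_1$ differences with error $\varepsilon(t-s)+\Delta$ take $\tilde\Theta(m/(\Delta\varepsilon^{1/3}))$ bits, apart from $P$ bits of working memory, when $1/\varepsilon\le\Delta\le\varepsilon m/2$ and $n\ge1/\varepsilon$.

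### 1.5 An Illustrating Example

An auditor asks how many records differ between two commits, and tolerates an error of $\varepsilon$ times the number of updates between them. Here is an informal account of why this costs $\varepsilon^{-2/3}$ bits per commit.

Take $L$ commits that each change about $d$ records. An adversary can bias about $L^2$ pairwise distances independently, each by about $d/\sqrt L$. The tolerated error $\varepsilon Ld$ reveals these biases as long as $L\lesssim\varepsilon^{-2/3}$. Each commit then carries about $L$ bits.

Conversely, place $L$ evenly spaced landmarks on a history of total length 1, and let each commit store its distance to every landmark. What remains unknown is an interaction between two pieces of length $1/L$. A sketch of size $(\varepsilon L)^{-2}$ estimates it. The two costs agree at $L=\varepsilon^{-2/3}$.

## 2. A BASELINE SOLUTION

Keeping an $\varepsilon$-snapshot of every version takes $\tilde O(K\varepsilon^{-2})$ bits. This proves Theorem 1.1(i) for $\alpha>\varepsilon^{-2}$, so from now on $\alpha\le\varepsilon^{-2}$.

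We improve the baseline by cutting the versions into blocks of length $P$. A few snapshots per block suffice for all windows that cross a block boundary. Inside the current block we keep every snapshot. When the block ends, we replace its snapshots by a compressed table of answers.

The compression problem is as follows. A *frame of scale $\lambda$* is a run of $L$ versions with churn at most $9A\lambda$. Within a frame we divide $F$ and $W$ by $\lambda$, and number the time points $0,\dots,L$.

DEFINITION 2.1 (FRAME CODE). *The encoder receives all values $F(s,t)$ of a frame, each within additive error $\zeta=\varepsilon/(100(L+1)^2)$, and outputs a string. Given that string and a pair $(s,t)$, the decoder returns either $\bot$ or a number within $\varepsilon$ of $F(s,t)$. It must return a number if $F(s,t)\le1$.*

LEMMA 2.2. *Suppose there is a frame code of $\tilde O(L\kappa)$ bits whose encoder and decoder use space $\mathrm{poly}(L/\varepsilon)$. Then Theorem 1.1(i) holds. If they also run in expected polynomial time, each operation of the sketch takes expected time $P$.*

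Full proofs of this lemma and the results below are in the appendix.

## 3. LANDMARK-BASED PERSISTENT SKETCH

### 3.1 The Frame Code

Let $p\le1$ and $\delta=\varepsilon\sqrt\kappa$. Point $0$ is a landmark. Scanning forward, make $t$ a landmark if the estimate of $F$ from the latest landmark to $t$ exceeds $\delta$.

Let $\pi(t)$ be the last landmark at or before $t$, and let $z_t=y_t-y_{\pi(t)}$ be its *residual* in the Hilbert embedding. Expanding squares gives
$$F(s,t)=F(s,\pi(t))+F(\pi(s),t)-F(\pi(s),\pi(t))-2\langle z_s,z_t\rangle.\tag{4}$$

**Encoding.** For each $t$, store $\pi(t)$ and the values $F(t,c)$ for all landmarks $c$, each within $\varepsilon/10$. Use (4) to estimate the Gram matrix of the residuals. Factor it, and store a random projection of each resulting vector to $O(\kappa\log(L+1))$ dimensions.

**Historical window query.** Evaluate (4) with the stored values and the projected vectors.

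### 3.2 Analysis

THEOREM 3.1. *For $0<p\le1$, this is a frame code of $\tilde O(L\kappa)$ bits that runs in expected polynomial time.*

The churn of the frame allows only $O(\kappa)$ landmarks. The residuals have squared length $O(\delta)$, so about $(\delta/\varepsilon)^2=\kappa$ dimensions preserve their inner products.

## 4. WIDTH-BASED PERSISTENT SKETCH

For $p>1$, landmarks no longer give the optimal bound. We instead count how many substantially different tables a frame can produce.

### 4.1 From Counting to Coding

Let $1\le p\le2$. A sequence $x_0,\dots,x_L$ of real vectors, in any dimension, has a *table* and a *variation*:
$$T(a,b)=\|x_a-x_b\|_p^p,\qquad V=\sum_k\tau_k^p,\quad\text{where }\tau_k=\sum_{a=1}^L|x_{a,k}-x_{a-1,k}|.$$
Let $\mathcal T(A',R)$ be the set of tables of sequences with $V\le A'$ and $T(a,b)\le R_{ab}$ for all $a,b$. We always have $1\le A'\le\mathrm{poly}(1/\varepsilon)$, and $R_{ab}\ge1/L$ for $a\ne b$. A set of vectors is *$\theta$-separated* if any two of them differ by at least $\theta$ in some entry.

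LEMMA 4.1. *Suppose every $(\varepsilon/7)$-separated subset of $\mathcal T(2A',2R)$ has at most $2^D$ members. Given a table in $\mathcal T(A',R)$ with entrywise error $\varepsilon/14$, one can compute $\tilde O(D+1)$ bits that determine it with entrywise error $\varepsilon$. Encoding and decoding use space polynomial in $L$, $D$ and $1/\varepsilon$.*

The code lists the mistakes of a real-valued variant of Littlestone's standard optimal algorithm [15].

To bound $D$ we use the Gaussian width $w(\mathcal P)=\mathrm E\sup_{z\in\mathcal P}\langle g,z\rangle$, where $g$ is a standard Gaussian vector. The next lemma follows from an inequality of Vitale [20]. The connection of that inequality to coding is studied in [16].

LEMMA 4.2. *A finite $\theta$-separated set $\mathcal P\subset\mathbb R^N$ satisfies $\ln|\mathcal P|\le\ln2+2\sqrt{2\ln(4N)}\,w(\mathcal P)/\theta$.*

### 4.2 Analysis

We apply Lemma 4.2 after a change of coordinates. Let $\mathcal D$ be the set of dyadic intervals in $(0,L]$. It has at most $2L$ members, of $\Lambda=\lfloor\log_2L\rfloor+1$ different lengths. For $I=(a',a]$ and $J=(b',b]$ in $\mathcal D$, put
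$$G_{IJ}=\tfrac12\bigl(T(a,b')+T(a',b)-T(a,b)-T(a',b')\bigr).$$
In the Hilbert embedding, $G_{IJ}=\langle y_a-y_{a'},y_b-y_{b'}\rangle$, so we call $G$ the *Gram matrix* of the table. Every window splits into at most $2\Lambda$ dyadic intervals. Therefore
$$\text{each entry of }T\text{ is a sum of at most }4\Lambda^2\text{ entries of }G.\tag{5}$$

LEMMA 4.3. *Let all $R_{ab}$ equal a number $R$. The set of Gram matrices of tables in $\mathcal T(A',R)$ has Gaussian width*

*(a) $\tilde O(A'\max\{1,L^{3/2-p}\})$, and*

*(b) $\tilde O(\sqrt\rho\,LR+A'\rho^{3/2-p})$ for every $\rho\ge1$, if $p\ge3/2$.*

This lemma explains the phase transition. An element whose frequency oscillates $r$ times uses $r^p$ churn. It writes a low-rank $r\times r$ pattern into $G$, whose correlation with a Gaussian matrix is at most about $r^{3/2}$. For $p<3/2$, frequently oscillating elements carry the most information per unit of churn. For $p>3/2$, rarely changing elements do.

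The frame code covers the frame by clusters of polylogarithmic diameter. It stores the tables of small clusters directly, and applies Lemma 4.1 to the others.

THEOREM 4.4. *For $1<p\le2$ there is a frame code of $\tilde O(L\kappa)$ bits that uses polynomial space. If $p=2$ and $A\le1/\varepsilon$, there is one that uses polynomial time.*

Lemma 2.2 and Theorems 3.1 and 4.4 prove Theorem 1.1(i).

COROLLARY 4.5. *Let streams $\mathbf f$ and $\mathbf g$ arrive at one site with common versions, and take $p=2$. With probability at least $0.99$, a one-pass sketch of $\tilde O(K\kappa)+P$ bits estimates $\langle\mathbf f_{s,t},\mathbf g_{s,t}\rangle$ within $\varepsilon\|\mathbf f_{s,t}\|_2\|\mathbf g_{s,t}\|_2$ on all windows that are $\alpha$-bounded in both streams. Under the conditions of Theorem 1.1(ii), $\Omega(K\kappa)$ bits are necessary.*

## 5. SKETCHES FOR UNBATCHED STREAMS

Now let every update be its own version. To get space sublinear in $m$, we allow an additive error $\Delta$, as in [21].

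THEOREM 5.1. *Let $1/\varepsilon\le\Delta\le\varepsilon m/2$ and $n\ge1/\varepsilon$. With probability at least $0.99$, a one-pass sketch of $\tilde O(m/(\Delta\varepsilon^{1/3}))+P$ bits estimates $\|\mathbf f_{s,t}\|_1$ within $\varepsilon(t-s)+\Delta$ on all windows. Any data structure that meets this error bound with probability $2/3$ per query needs $\Omega(m/(\Delta\varepsilon^{1/3}))$ bits.*

The proof splits the integral (1). It treats low frequencies by Gaussian width and high frequencies by random projection. The encoder again uses exhaustive search.

For two interleaved insertion-only streams, treat the elements of the second as deletions. The theorem then estimates their $\ell_1$ difference in any window. The error is $\varepsilon$ times their combined size plus $\Delta$, the form used for point queries in [21].

## 6. LOWER BOUNDS

The lower bounds plant an arbitrary sign matrix in the answers. The basic gadget is the majority construction known from the gap-Hamming problem [13].

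LEMMA 6.1. *Let $r$ be odd and $d=\lceil32r\ln(2r^2)\rceil$. For every $\sigma\in\{\pm1\}^{r\times r}$ there are $u_1,\dots,u_r,v_1,\dots,v_r\in\{\pm1\}^d$ with $\sigma_{ab}\langle u_a,v_b\rangle\ge d/(4\sqrt r)$ for all $a,b$.*

We tile an $L\times L$ sign matrix with $r\times r$ gadgets on disjoint sets of elements. We also insert *ballast* elements to make the queried windows $\alpha$-bounded. The signs can be read from the answers when $\varepsilon L\lesssim\sqrt r$ and $\varepsilon L^2r^{p-3/2}\lesssim A$. By (3), this allows $L=\Omega(\kappa)$.

## 7. CONCLUSION

We have determined the cost of a version for window $\ell_p$ norms, $0<p\le2$, up to polylogarithmic factors and an additive working-memory term. The saving comes from storing answers, so the archive serves only the query type chosen in advance and cannot be merged like a linear sketch.

Three questions remain open: the exact logarithmic factors, the smallest possible working memory, and whether the optimal space can always be reached in polynomial time for $p>1$.

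## APPENDIX

## A. DETAILED PROOFS

### A.1 Proof of Lemma 2.2

We obtain (2) with $2\varepsilon$ in place of $\varepsilon$. This suffices, because halving $\varepsilon$ changes $\kappa$ by a constant factor. Blocks have $B$ versions, with $B$ chosen below.

***Windows that cross a block boundary.*** Let $\gamma=(\varepsilon/8A)^2$, and use $\eta$-snapshots with $\eta=\varepsilon/2A\le0.1$.

As in a smooth histogram [5], maintain a *backward list* of time points with their snapshots. It starts with $0$. At time $t$, append $t$. Then repeatedly delete any interior point whose neighbors $c_1<c_2$ satisfy $\tilde W(c_1,c_2)\le(\gamma/2)\tilde W(c_2,t)$. By monotonicity, consecutive points $c_1<c_2$ always satisfy $c_2=c_1+1$ or $W(c_1,c_2)\le\gamma W(c_2,t)$.

When no deletion is possible, points $c_1<c_2$ that are two places apart satisfy $W(c_1,c_2)>(\gamma/3)W(c_2,t)$. So over every two places going backward, $W(\cdot,t)^{1/q}$ becomes positive and grows by a factor of at least $1+(\gamma/3)^{1/q}$. The list therefore has $O(\gamma^{-1/q}\log m)$ points. Save a copy of it at every block boundary.

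At each boundary $c=o2^hB$ with $o$ odd, also start a *forward list* containing $c$, and run it until time $c+2^hB$. If its last point is $t'$, add the current time $t$ and its snapshot when $\tilde W(t',t)>(\gamma/2)\tilde W(c,t')$. The same argument bounds its length.

Choose $B\le P$ to be at least the bit size of these two lists. They then cost $O(1)$ bits per version.

Given a window $(s,t]$, choose a boundary $c$ with $s<c<t$ and the largest $h$. The boundary $c+2^hB$ has a larger exponent, so $t\le c+2^hB$. Let $s'$ be the first point at or after $s$ in the backward list of $c$. Let $t'$ be the last point at or before $t$ in its forward list. With $W=W(s,t)$, both $W(s,s')$ and $W(t',t)$ are at most $\gamma W$.

If $p\le1$, then $|F(s,t)-F(s',t')|\le2\gamma W$. If $p>1$, the two norms are at most $W^{1/p}$ and differ by at most $2(\gamma W)^{1/p}$, so their $p$-th powers differ by at most $2p\gamma^{1/p}W$. Both bounds are at most $4\sqrt\gamma\,W=\varepsilon W/2A$. The snapshots add an error of at most $\eta W$. Hence $\tilde F(s',t')$ satisfies (2).

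***Windows inside a block.*** For every time point of the current block, keep a snapshot of accuracy $\varepsilon/(900A(B+1)^2)$. These take $P$ bits, answer queries in that block, and supply the input to the frame code.

When the block ends, record which of its versions are empty. Then, for each power of two $\lambda\in[1/A,2m^2]$, cut the block into pieces from left to right. Starting at $c$, take the largest $c'$ in the block with $\tilde W(c,c')\le2A\lambda$. If $c'>c$, the next piece is $(c,c']$ and is *light*. Otherwise it is $(c,c+1]$ and is *heavy*.

Each light piece, joined with the next piece if that is light, forms a frame. Its churn is at most $4\cdot2A\lambda/0.9\le9A\lambda$. Store the endpoints and the code of every frame, and discard the snapshots. Each version lies in at most two frames per scale, so the cost is $\tilde O(B\kappa)$.

Every window $(s,t]$ of the block with $W(s,t)\le A\lambda$ lies in a frame of scale $\lambda$. Indeed, its first version lies in a light piece $(c,c']$. If $t>c'$, then $\tilde W(c',t)\le2A\lambda$, so the next piece is light and reaches $t$.

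A window without updates has answer $0$. For any other window, use the smallest scale at which some frame returns a number. The least power of two $\lambda\ge\max\{F,W/A\}$ is such a scale. So the error is at most $2\varepsilon\max\{F,W/A\}$. □

### A.2 Proof of Theorem 3.1

Between consecutive landmarks, $W\ge F\ge\delta-\zeta\ge\delta/2$. If there are $N+1$ landmarks, superadditivity of $W^{1/p}$ gives $N(\delta/2)^{1/p}\le(9A)^{1/p}$. By (3), $A/\delta=\kappa^p$, so $N=O(\kappa)$. The landmark values thus take $\tilde O(L\kappa)$ bits.

Every residual has $\|z_t\|^2\le\delta+\zeta$. Equation (4) gives a symmetric estimate of their Gram matrix with entrywise error $2\zeta$. Adding $3\zeta(L+1)$ to the diagonal makes it positive definite. Factoring it gives vectors of squared length at most $2\delta$ whose inner products are within $\varepsilon/20$ of the values $\langle z_s,z_t\rangle$.

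A random sign projection to $O((\delta/\varepsilon)^2\log(L+1))=O(\kappa\log(L+1))$ dimensions preserves all these inner products within $\varepsilon/10$, with probability at least $1/2$ [1]. The encoder checks this and repeats if needed. Keeping $O(\log(L/\varepsilon))$ bits per coordinate adds an error of at most $\varepsilon/10$.

The total error in (4) is at most $3\varepsilon/10+2(\varepsilon/20+\varepsilon/10+\varepsilon/10)<\varepsilon$. □

### A.3 Proof of Lemma 4.1

Measure tables in units of $\varepsilon/7$.

***A finite set of candidates.*** The pair $(T,V)$ is a sum of contributions of single coordinates. Multiplying a coordinate by $\mu^{1/p}$ multiplies its contribution by $\mu$. By Carathéodory's theorem for cones, $(L+1)^2+1$ coordinates therefore suffice. We may also assume $x_0=0$, so all entries are bounded by $A'$.

Enumerate such sequences on a grid of spacing $1/\mathrm{poly}(L/\varepsilon)$. Evaluate $T$ and $V$ numerically, keep the sequences that meet the bounds $1.5A'$ and $1.5R$, and round their tables to integers. With a fine enough grid and precision, this enumerates in polynomial space a set $\mathcal Z$ of integer tables with two properties:

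- Every table in $\mathcal T(A',R)$ is entrywise within 1 of a member of $\mathcal Z$.
- Every member of $\mathcal Z$ is entrywise within 1 of a table in $\mathcal T(2A',2R)$.

The encoder rounds its input to an integer table $\tilde z$. This is within 1 of the true table, and hence within 2 of some $z^*\in\mathcal Z$.

***The code.*** For $\mathcal S\subseteq\mathcal Z$, an entry $e$ and an integer $v$, let $\mathcal S[e,v]=\{z\in\mathcal S:|z_e-v|\le2\}$. The empty set has rank $-1$, and a nonempty set has rank at least $0$. For $j\ge0$, a set $\mathcal S$ has rank at least $j+1$ if there are $e,v,v'$ with $|v-v'|\ge7$ such that both $\mathcal S[e,v]$ and $\mathcal S[e,v']$ have rank at least $j$.

Rank is monotone under inclusion. By induction, a set of rank $j$ contains $2^j$ members that are 3-separated. The corresponding tables in $\mathcal T(2A',2R)$ are 1-separated. So $\mathcal Z$ has rank at most $D$.

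Start with $\mathcal S=\mathcal Z$. While some $\mathcal S[e,\tilde z_e]$ has smaller rank than $\mathcal S$, output $(e,\tilde z_e)$ and replace $\mathcal S$ by that set. The table $z^*$ is never removed, so there are at most $D$ rounds. Each outputs $O(\log(L/\varepsilon))$ bits.

The output determines the final $\mathcal S$. For an entry $e$, the decoder returns any $v$ for which $\mathcal S[e,v]$ has the same rank as $\mathcal S$. The value $\tilde z_e$ qualifies. Two qualifying values differ by at most 6, since otherwise $\mathcal S$ would have larger rank. The error is thus at most 7 units.

A set is represented by its list of restrictions. Its rank is computed by a recursion of depth at most $D+1$, which takes polynomial space. □

### A.4 Proof of Lemma 4.2

Vitale's inequality [20] states that a finite centered Gaussian family $(X_z)$ satisfies
$$\mathrm E\exp\Bigl(\max_z\bigl(X_z-\tfrac12\mathrm{Var}X_z\bigr)\Bigr)\le\exp\bigl(\mathrm E\max_zX_z\bigr).$$
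Let $\nu=\theta/(2\sqrt{2\ln(4N)})$, and let $\varphi$ be the density of $\nu g$. The open cubes of side $\theta$ centered at the points of $\mathcal P$ are disjoint. The density $\varphi(\cdot-z)$ gives the cube at $z$ a mass of at least $1-2Ne^{-\theta^2/8\nu^2}=1/2$. Therefore
$$\frac{|\mathcal P|}2\le\int\max_z\varphi(y-z)\,dy=\mathrm E\exp\Bigl(\max_z\Bigl(\frac{\langle g,z\rangle}\nu-\frac{\|z\|_2^2}{2\nu^2}\Bigr)\Bigr)\le e^{w(\mathcal P)/\nu}.\qquad\square$$

### A.5 Proof of Lemma 4.3

LEMMA A.1. *Let $g$ be an $N\times N$ matrix of independent standard Gaussians. There is a random variable $\Gamma$ with $\mathrm E\,\Gamma=O(\sqrt{\log2N})$ such that all $\xi\in\mathbb C^N$ satisfy*
$$\Bigl|\sum_{I,J}g_{IJ}\xi_I\bar\xi_J\Bigr|\le6\Gamma\|\xi\|_1\|\xi\|_2.$$

PROOF. Let $\Gamma$ be the maximum of $\|g'\|_{\rm op}/\sqrt r$ over all $r$ and all $r\times r$ submatrices $g'$. We use the standard bound $\Pr[\|g'\|_{\rm op}>2\sqrt r+x]\le e^{-x^2/2}$. There are at most $N^{2r}$ submatrices of order $r$, so
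$$\Pr[\Gamma>2+2\sqrt{\ln N}+x]\le\sum_{r\ge1}e^{-rx^2/2}.$$
This gives the bound on $\mathrm E\,\Gamma$.

For $\xi\ne0$, let $r=\lceil\|\xi\|_1^2/\|\xi\|_2^2\rceil$. As is usual in compressed sensing [17], sort the entries by decreasing modulus and cut them into groups $\xi^1,\xi^2,\dots$ of size $r$. Then $\|\xi^{j+1}\|_2\le\|\xi^j\|_1/\sqrt r$, so $\sum_j\|\xi^j\|_2\le2\|\xi\|_2$. The quadratic form is at most $4\Gamma\sqrt r\,\|\xi\|_2^2\le6\Gamma\|\xi\|_1\|\xi\|_2$. □

PROOF OF LEMMA 4.3. First let $p<2$. For a coordinate $k$, a frequency $\omega$ and an interval $I=(a',a]\in\mathcal D$, put
$$\xi_I^{k,\omega}=e^{\mathrm i\omega x_{a,k}}-e^{\mathrm i\omega x_{a',k}}.$$
By (1),
$$G_{IJ}=c_p\sum_k\int_0^\infty\mathrm{Re}\bigl(\xi_I^{k,\omega}\,\overline{\xi_J^{k,\omega}}\bigr)\frac{d\omega}{\omega^{1+p}}.\tag{6}$$
Lemma A.1 gives, for all sequences at once,
$$\langle g,G\rangle\le6c_p\Gamma\sum_k\int_0^\infty\|\xi^{k,\omega}\|_1\|\xi^{k,\omega}\|_2\frac{d\omega}{\omega^{1+p}}.\tag{7}$$

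Fix $k$ with $\tau_k>0$ and substitute $v=\omega\Lambda\tau_k$. The measure becomes $(\Lambda\tau_k)^p\,dv/v^{1+p}$, and $\sum_k(\Lambda\tau_k)^p\le\Lambda^2A'$.

Each entry of $\xi=\xi^{k,\omega}$ has modulus at most $\min\{2,\omega|x_{a,k}-x_{a',k}|\}$. Dyadic intervals of equal length are disjoint. Hence
$$\|\xi\|_1\le\min\{v,4L\},\qquad\|\xi\|_2\le\min\bigl\{\|\xi\|_1,\sqrt{2\|\xi\|_1}\bigr\},$$
and so
$$\|\xi\|_1\|\xi\|_2\le\sqrt2\,\min\{v^2,\ v^{3/2},\ (4L)^{3/2}\}.\tag{8}$$

Integrate (8) against $dv/v^{1+p}$. The range $v\le1$ contributes $O(1)$. The range $1\le v\le4L$ contributes $O(\max\{1,L^{3/2-p}\}\log4L)$. The rest contributes $O(L^{3/2-p})$. This proves (a).

For (b), on the range $v\le\rho$ use
$$\|\xi\|_1\|\xi\|_2\le\sqrt\rho\,\|\xi\|_2^2+v^2/\sqrt\rho.$$
By (6), the first term contributes at most $6\Gamma\sqrt\rho\sum_IG_{II}\le12\Gamma\sqrt\rho\,LR$ to (7), since each $G_{II}$ is an entry of $T$. The second term integrates to $\rho^{3/2-p}/(2-p)$. On the range $v>\rho$, use (8) together with $v^{3/2-p}\le\rho^{3/2-p}$:
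$$\int_\rho^\infty\min\{v,4L\}^{3/2}\frac{dv}{v^{1+p}}\le\rho^{3/2-p}\int_1^\infty\min\{1,4L/v\}^{3/2}\frac{dv}v\le\rho^{3/2-p}(1+\ln4L).$$
Summing over $k$ and taking the expectation of $\Gamma$ proves (b).

For $p=2$ we have $G=\sum_k\xi^k(\xi^k)^{\mathsf T}$, where $\xi_I^k=x_{a,k}-x_{a',k}$ and $\|\xi^k\|_1\le\Lambda\tau_k$. Apply Lemma A.1. Part (a) follows from $\|\xi\|_1\|\xi\|_2\le\|\xi\|_1^2$. Part (b) follows from $\|\xi\|_1\|\xi\|_2\le\sqrt\rho\|\xi\|_2^2+\|\xi\|_1^2/\sqrt\rho$. □

### A.6 Proof of Theorem 4.4

***Clusters.*** Join two points of the frame by an edge if their estimated $F$ is at most 2. Every pair with $F\le1$ is an edge, and every edge has $F\le3$.

We use ball growing [4]. In the remaining graph, pick a vertex, and let $B_j$ be its ball of radius $j$. Take the least $j$ with $|B_{j+1}|\le2|B_j|$, so $j\le\log_2(L+1)$. Declare $B_{j+1}$ a cluster, remove $B_j$, and repeat.

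The cluster sizes sum to at most $2(L+1)$. Each edge lies in the cluster formed when its first endpoint is removed. By the triangle inequality, $F\le R:=3(2\log_2(L+1)+2)^p$ within each cluster. Store the members of each cluster, and return $\bot$ for pairs that share none.

***Coding a cluster.*** Consider a cluster of $L'+1$ points. If $L'<\kappa$, store its table in $\tilde O(L'\kappa)$ bits.

Otherwise, list its frequency vectors in time order and divide them by $\lambda^{1/p}$. Their variation is at most the normalized churn of the frame, so their table lies in $\mathcal T(9A,R)$. By (5), $(\varepsilon/7)$-separated tables have $\varepsilon/(28\Lambda^2)$-separated Gram matrices. Lemmas 4.1 and 4.2 thus give a code of $\tilde O(1+w/\varepsilon)$ bits, where $w$ is the bound of Lemma 4.3 for $\mathcal T(18A,2R)$.

We bound $w/\varepsilon$ using (3), omitting polylogarithmic factors.

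- If $p\le3/2$, part (a) gives $AL'^{\,3/2-p}/\varepsilon=L'\kappa(\kappa/L')^{p-1/2}\le L'\kappa$.
- If $p>3/2$ and $A\le1/\varepsilon$, part (a) gives $A/\varepsilon=\kappa^2\le L'\kappa$.
- If $p>3/2$ and $A>1/\varepsilon$, part (b) gives $\sqrt\rho\,L'/\varepsilon+A\rho^{3/2-p}/\varepsilon=L'\kappa+\kappa^2\le2L'\kappa$.

Summing over the clusters gives $\tilde O(L\kappa)$.

***The case $p=2$, $A\le1/\varepsilon$.*** Here no clusters are needed. If $L<\kappa$, store the table. Otherwise note that
$$\sum_{I,J}|G_{IJ}|\le\sum_k\|\xi^k\|_1^2\le9\Lambda^2A.$$
Put $\theta=\varepsilon/4\Lambda^2$. The encoder knows each $G_{IJ}$ within $2\zeta\le\theta/4$, and rounds it to the nearest multiple of $\theta$. A nonzero result requires $|G_{IJ}|\ge\theta/4$, so there are $\tilde O(A/\varepsilon)=\tilde O(\kappa^2)$ nonzero results. Store them with their positions, and answer queries by (5). □

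### A.7 Proof of Corollary 4.5

Sketch $\mathbf f$, $\mathbf g$ and $a\mathbf f+b\mathbf g$ for $(a,b)=(1,2^j)$ and $(2^j,1)$, where $0\le j\le\lceil\log_2m\rceil$. Reduce the failure probability of each sketch by a factor $O(\log m)$.

If an estimated norm is zero, return $0$. Otherwise use the estimates to choose $(a,b)$ so that $x=a\|\mathbf f_{s,t}\|_2$ and $y=b\|\mathbf g_{s,t}\|_2$ are within a factor 4 of each other. For the combined stream, both $F$ and $W/\alpha^2$ are at most $(x+y)^2=O(xy)$. So each term on the right of
$$2ab\langle\mathbf f_{s,t},\mathbf g_{s,t}\rangle=\|a\mathbf f_{s,t}+b\mathbf g_{s,t}\|_2^2-x^2-y^2$$
is known within $O(\varepsilon xy)$. Divide by $2ab$ and rescale $\varepsilon$.

For the lower bound, take $\mathbf g=\mathbf f$. □

### A.8 Proofs of Lemma 6.1 and Theorem 1.1(ii)

PROOF OF LEMMA 6.1. For each of the $d$ coordinates independently, draw $z\in\{\pm1\}^r$ uniformly. Give $u_a$ the entry $z_a$, and give $v_b$ the entry $\mathrm{sign}\sum_a\sigma_{ab}z_a$. By symmetry and Khintchine's inequality, $\sigma_{ab}$ times the product of these entries has mean $\mathrm E|\sum_az_a|/r\ge1/(2\sqrt r)$. By Hoeffding's inequality, a given pair fails with probability at most $e^{-d/32r}\le1/(2r^2)$. So some outcome works for all pairs. □

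PROOF OF THEOREM 1.1(ii). Increasing $\alpha$ only adds queries, so assume $\alpha\le\varepsilon^{-2}$.

***Parameters.*** Let $c>0$ be a small constant. Since $\kappa\ge\varepsilon^{-1/2}$, we may assume $c\kappa\ge1$. Let $r$ be the largest odd integer at most $\max\{1,c\rho\}$. Let $L$ be the largest multiple of $r$ that is at most $c\kappa$. Then $c\rho/3\le r\le\rho$ and $L\ge c\kappa/2$.

By (3), $\varepsilon L\le\sqrt{3cr}$ and $\varepsilon L^2r^{p-3/2}\le3^{3/2}\sqrt c\,A$. Also $A-1\ge(1-2^{-p})A$. So for small $c$,
$$\varepsilon L\le\sqrt r/80,\qquad1280\,\varepsilon L^2r^{p-3/2}\le A-1.\tag{9}$$

***The stream.*** Given $\sigma\in\{\pm1\}^{L\times L}$, cut it into $r\times r$ tiles. Give each tile its own $d$ elements and apply Lemma 6.1 to it. Let $U_a$ consist of the vectors for row $a$ in the $L/r$ tiles that meet this row, with zeros elsewhere. Define $V_b$ in the same way for column $b$.

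A *group* of $2L$ versions moves the frequencies of these elements through
$$\mathbf1+U_1,\ \dots,\ \mathbf1+U_L,\ \mathbf1+V_1,\ \dots,\ \mathbf1+V_L,$$
using as few updates as possible. The version that reaches $\mathbf1+V_1$ also inserts one copy of each of
$$Z=\lfloor d/(40\varepsilon\sqrt r)\rfloor\ge d/(80\varepsilon\sqrt r)$$
ballast elements.

No frequency is ever negative. There are $O(\varepsilon^{-2}\log(1/\varepsilon))$ elements, and each is updated at most twice per version. So the limits on $n$ and $m$ are respected.

***Reading a sign.*** The supports of $U_a$ and $V_b$ share exactly one tile. For the window between these two states,
$$F=Z+2(L/r-1)d+2^{p-1}\bigl(d-\langle U_a,V_b\rangle\bigr).$$
Thus $F$ differs from a fixed threshold by at least $d/(8\sqrt r)$, in a direction determined by $\sigma_{ab}$. By (9),
$$\varepsilon F\le\varepsilon Z+4\varepsilon dL/r\le3d/(40\sqrt r)<d/(8\sqrt r).$$
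So a $(1\pm\varepsilon)$ estimate reveals $\sigma_{ab}$.

Each tile element is nonzero in $2r$ of the vectors, so it has at most $4r$ updates in the window. By (9) again,
$$W\le Z+(L/r)^2d(4r)^p\le AZ\le AF.$$
Hence the window is $\alpha$-bounded.

Concatenate $\lfloor K/2L\rfloor$ groups with independent uniform sign matrices. The data structure predicts each of $\Omega(KL)$ independent bits with probability at least $2/3$. By Fano's inequality, applied conditionally on its random seed, it holds $\Omega(1)$ bits of information about each of them. By independence, its size is $\Omega(KL)=\Omega(K\kappa)$. □

### A.9 Proof of Theorem 5.1

Here $p=1$.

***A packing bound.*** Let $E=\lceil1/\varepsilon\rceil$, $L=2E$ and $R_{ab}=|a-b|/L$. We claim that every $(\varepsilon/7)$-separated subset of $\mathcal T(2,2R)$ has at most $2^{\tilde O(\varepsilon^{-4/3})}$ members.

Put $\theta=\varepsilon/(200\Lambda^2)$ and $v_0=\varepsilon^{-2/3}$. For each table, fix a sequence that realizes it. Split the integrals in (6) at $v=v_0$, and write $G=G^{\rm lo}+G^{\rm hi}$.

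By the argument for (7) and (8), the matrices $G^{\rm lo}$ have width $\tilde O(\sqrt{v_0})$. By Lemma 4.2, a maximal $\theta$-separated family of them has at most $2^{\tilde O(\varepsilon^{-4/3})}$ members. So $\tilde O(\varepsilon^{-4/3})$ bits determine $G^{\rm lo}$ within $\theta$.

The matrices $G^{\rm lo}$ and $G^{\rm hi}$ are positive semidefinite. Write $G^{\rm hi}_{IJ}=\langle z_I,z_J\rangle$. Then $\|z_I\|^2\le G_{II}\le2|I|/L$. Since $|\xi_I|\le2$, we also have $\|z_I\|^2\le\delta:=8c_1\Lambda/v_0$. Let $\delta_I$ be the smaller of these two bounds.

Project all $z_I$ onto one sequence of independent Gaussian directions. For each $I$, keep the first
$$d_I=\lceil C(1+\delta_I\delta/\theta^2)\log L\rceil$$
projections, with $O(\log L)$ bits each, where $C$ is a large constant. Two intervals $I,J$ have at least $C(1+\delta_I\delta_J/\theta^2)\log L$ directions in common. By Bernstein's inequality and a union bound, there is an outcome in which all projections are polynomially bounded and all average products are within $\theta$ of the entries $G^{\rm hi}_{IJ}$.

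Since $\sum_I\delta_I\le2\Lambda$, these projections take $\tilde O(L+\delta/\theta^2)=\tilde O(\varepsilon^{-4/3})$ bits. By (5), two tables with the same two descriptions differ by at most $16\Lambda^2\theta<\varepsilon/7$ in every entry. This proves the claim.

***Upper bound.*** It suffices to obtain error $O(\varepsilon(t-s)+\Delta)$ for integer $\Delta$, and then rescale. For each $h=2^j\Delta\le m$ with $j\ge0$, consider the grid of times divisible by $h$. Start a run of $L$ grid steps at every multiple of $Eh$. Keep $(\varepsilon/14)$-snapshots at the grid points of unfinished runs, which takes $P$ bits in all.

The table of a finished run, divided by $Lh$, lies in $\mathcal T(1,R)$. Lemma 4.1 encodes it in $\tilde O(\varepsilon^{-4/3})$ bits, with error $\varepsilon Lh=O(h)$ in the original units. Over all $h$ there are at most $2\varepsilon m/\Delta$ finished runs. This gives the space bound.

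For a query $(s,t]$, take the least $h$ with $Eh\ge t-s$, and round $s$ and $t$ down to its grid. The rounded points lie in a common run, and rounding changes the norm by at most $2h$. Finally, $h\le\max\{\Delta,2\varepsilon(t-s)\}$.

***Lower bound.*** Let $r$ be the largest odd integer with $\varepsilon r^{3/2}\le1/40$. Take the vectors of Lemma 6.1, and let $M=\lceil10\Delta\sqrt r/d\rceil$. For small $\varepsilon$ we have $d\le1/\varepsilon\le\min\{n,\Delta\}$, so $Md\le11\Delta\sqrt r$.

A group visits the states $M(\mathbf1+u_a)$ and then the states $M(\mathbf1+v_b)$. Every transition uses exactly $2Md$ updates: a coordinate that does not change receives $M$ insertions followed by $M$ deletions. A group thus has $4rMd\le2\Delta/\varepsilon$ updates.

The distance between the states for $u_a$ and $v_b$ is $Md-M\langle u_a,v_b\rangle$. It differs from $Md$ by at least $Md/(4\sqrt r)$, in a direction determined by $\sigma_{ab}$. The allowed error is at most $4\varepsilon rMd+\Delta\le Md/(5\sqrt r)$.

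So each of $\lfloor\varepsilon m/2\Delta\rfloor$ groups holds $r^2=\Omega(\varepsilon^{-4/3})$ independent bits, each readable by one query. Fano's inequality, as in Section A.8, gives $\Omega(m/(\Delta\varepsilon^{1/3}))$ bits. □
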